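# Mean-Square Acceleration for Approximate Newton from First Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic second-order methods replace the Hessian by a cheap random estimate $H$. Ye and Zhang showed that Nesterov's momentum accelerates such methods under a hypothesis on $\mathbb E H^{-1}$ alone, but their conclusion concerns only the mean of the iterates. We ask when a hypothesis of this kind controls the iterates themselves. If each estimate is inverted separately, it does not: the iterates can diverge almost surely, even when many Newton directions are averaged. If estimates are averaged in pairs before inversion, it does, and there is an exact threshold. Let $\chi$ bound the factor by which pairing reduces the expected inverse. With more than $(\chi^2-1)(2\chi+3)/(4\chi-3)$ pairs per step, the accelerated rate holds in mean square, with the same leading constant as for a deterministic preconditioner. With fewer pairs, no momentum parameter accelerates in the worst case. No second moment or spectral approximation is assumed. As an application, determinantal sampling gives acceleration with an average of $22$ times the effective dimension in rows per step.

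## 1 Introduction

Many learning problems take the form
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^n f_i(x).$$
First-order methods have cheap iterations, and Nesterov's momentum [13] reduces their dependence on the condition number to a square root. Second-order methods need fewer iterations but must form the Hessian. Sub-sampled Newton [16] and the Newton sketch [15] lower this cost by drawing a random estimate $H$ of the Hessian $A$ at every step.

Ye and Zhang [19] combined the two ideas. They assume
$$(1-\pi)A^{-1}\preceq \mathbb E H^{-1}\preceq A^{-1}\tag{1}$$
and show that, on quadratics, momentum improves the rate from $\pi$ to about $1-\sqrt{1-\pi}$. Condition (1) is attractive because it involves only a first moment. However, their theorem bounds the norm of the *expected* gradient, which says nothing about a single run.

The guarantees that we know for a single run use more information about $H$.

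- Some require a spectral approximation with high probability [15, 16]. For independent row sampling, this costs a logarithmic factor in the sample size.
- Others bound a second moment such as $\mathbb E[H^{-1}AH^{-1}]$ in the semidefinite order. Examples are preconditioning in expectation [3], its accelerated form [9], Newton-LESS [5], and accelerated sketch-and-project [7]. The recent analysis of fresh sketches in [11] likewise bounds the second moment of each step.
- Exact mean-square criteria for momentum, such as those in [17], take the second moments of the noise as input.

Meanwhile, the expected inverse has been studied on its own under the name *inversion bias* [6, 14]. For determinantal sketches it is known exactly [4], yet the convergence theorem in [4] still relies on matrix concentration.

This suggests a question. Can expected inverses alone certify that the iterates converge at the accelerated rate? We answer it as follows.

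- They can, if estimates are averaged in pairs before inversion. With $k$ pairs per step, the rate of [19] holds in mean square when $k$ exceeds an explicit function $k^*(\chi)$ (Theorem 2). When $k<k^*(\chi)$, acceleration fails (Theorem 8).
- Pairing cannot be dropped (Theorem 9). Also, our hypotheses give no dimension-free bound on the usual second moment (Theorem 10), so the result does not follow from the analyses above.
- For every regularized unbiased estimator, stability of the mean implies mean-square acceleration with twelve pairs (Theorem 5). For determinantal and independent row sampling, we obtain smaller sample sizes than earlier convergence theorems (Theorems 6 and 7).

## 2 Notation and Preliminaries

### 2.1 Notation

We write $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product, $\circ$ for the entrywise product, and $\|\cdot\|_F$ for the Frobenius norm. Matrix inversion is order-reversing and convex on positive definite matrices. In particular, $\mathbb E X^{-1}\succeq(\mathbb E X)^{-1}$.

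### 2.2 Assumptions

Except in Corollary 3, $F$ is quadratic with Hessian $A\succ0$, minimizer $x^*$ and minimum $F^*$. A *draw* is a random symmetric positive definite matrix $H$. A *pair* is $\bar H=(H+H')/2$, where $H'$ is an independent copy of $H$. By convexity, $\mathbb E\bar H^{-1}\preceq\mathbb E H^{-1}$.

**Assumption 1.** For some $0<\pi<1$, both $H$ and $\bar H$ satisfy (1):
$$(1-\pi)A^{-1}\preceq\mathbb E\bar H^{-1}\preceq\mathbb E H^{-1}\preceq A^{-1}.$$

**Assumption 2.** For some $\chi\ge1$, we have $\mathbb E H^{-1}\preceq\chi\,\mathbb E\bar H^{-1}$.

For a sub-sampled Hessian, $\chi$ measures how much the expected inverse grows when the sample is halved. It is at most the inversion bias: if $\mathbb E H^{-1}\preceq\chi(\mathbb E H)^{-1}$, then Assumption 2 holds. Throughout, $q=1-\pi$. Assumption 1 remains true when $q$ is decreased.

## 3 Accelerated Approximate Newton with Paired Estimates

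Fix $k\ge1$ and a momentum parameter $\theta$, and set $x^{(-1)}=x^{(0)}$. At each step, draw $k$ fresh independent pairs and update
$$\begin{aligned}y^{(t+1)}&=(1+\theta)x^{(t)}-\theta x^{(t-1)},\\ x^{(t+1)}&=y^{(t+1)}-W^{(t+1)}\nabla F(y^{(t+1)}),\qquad W^{(t+1)}=\frac1k\sum_{j=1}^k\bar H_j^{-1}.\end{aligned}\tag{2}$$
For $k=1$, this is the iteration of [19] with $\bar H$ as the approximate Hessian. An independent sample of even size is already a pair, so in that case the algorithm is unchanged. For $k>1$, the directions are averaged as in distributed Newton methods [18].

### 3.1 Theoretical Analysis

The starting point is a tensor inequality of the type developed by Ando [1].

**Lemma 1.** *If $\mathbb E H^{-1}$ is finite, then*
$$\mathbb E[\bar H^{-1}\otimes\bar H^{-1}]\preceq(\mathbb E H^{-1})\otimes(\mathbb E H^{-1}).$$

*Proof.* We claim that, for positive definite $X,Y$ and $Z=(X+Y)/2$,
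$$Z^{-1}\otimes Z^{-1}\preceq\tfrac12\left(X^{-1}\otimes Y^{-1}+Y^{-1}\otimes X^{-1}\right).$$
The claim is invariant under simultaneous congruence, so we may take $X$ and $Y$ diagonal. The arithmetic-geometric mean inequality then gives
$$\frac1{z_iz_j}\le\frac1{\sqrt{x_iy_ix_jy_j}}\le\frac12\Big(\frac1{x_iy_j}+\frac1{y_ix_j}\Big).$$
Put $X=H$ and $Y=H'$, and take expectations. ∎

Taking traces shows that $\bar H^{-1}$ has finite second moments. Lemma 1 does not give a dimension-free bound on the expected error after one step. It does bound the linear map that propagates the error covariance, and this map determines the rate. Define
$$k^*(\chi)=\frac{(\chi^2-1)(2\chi+3)}{4\chi-3}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $q=1-\pi\le1/64$. Set*
$$\theta=\frac{1-\sqrt q}{1+\sqrt q},\qquad\delta=2q^{2/3},\qquad\rho^2=\frac{\theta}{1-\delta},\qquad\beta=\frac{k^*(\chi)}k\Big(1+\frac{\delta\chi}{1-\delta}\Big).$$
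*If $\beta<1$, then iteration (2) satisfies, for all $t\ge0$,*
$$\mathbb E\big[F(x^{(t)})-F^*\big]\le\frac{66\sqrt d}{(1-\beta)q^2}\,\rho^{2t}\,\big[F(x^{(0)})-F^*\big].$$

The proof is in Appendix B. Since $\delta\le\sqrt q$, we have $\rho^2\le1/(1+\sqrt q)$. Moreover,
$$\rho=1-\sqrt{1-\pi}+O\big((1-\pi)^{2/3}\big).$$
To first order, this is the rate obtained with the deterministic choice $H^{-1}=qA^{-1}$.

Whenever $k>k^*(\chi)$, the condition $\beta<1$ holds for all small $q$. A single pair is therefore enough when $\chi<(\sqrt{57}-3)/4\approx1.137$. For large $\chi$, about $\chi^2/2$ pairs are needed. The dimension appears only in the prefactor.

The result extends locally beyond quadratics.

**Corollary 3.** *Let $F$ be $C^2$ near a stationary point $x^*$, with $\nabla^2F(x^*)=A\succ0$. Suppose that a draw at $y$ is $H(y,\omega)$, where $\omega$ has a fixed law on a finite set and $H$ is continuous in $y$. Suppose that the hypotheses of Theorem 2 hold for $H(x^*,\omega)$. Fix $\rho'\in(\rho,1)$ and $\eta>0$. If $x^{(0)}$ is close enough to $x^*$, then $\|x^{(t)}-x^*\|=O(\rho'^{\,t})$ with probability at least $1-\eta$.*

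*Proof.* Let $\zeta_t=(x^{(t)}-x^*,x^{(t-1)}-x^*)$. One step maps $\zeta$ to $T\zeta+o(\|\zeta\|)$, uniformly in the draws, where $T$ is the random matrix of the quadratic case.

Fix $\rho<\rho_1<\rho'$. The proof of Theorem 2 gives the rate $\rho$ from any initial state. Hence, for independent copies $T_j$ of $T$,
$$V(\zeta)=\sum_{t\ge0}\rho_1^{-2t}\,\mathbb E\|T_t\cdots T_1\zeta\|^2$$
is a finite positive definite quadratic form, and $\mathbb EV(T\zeta)\le\rho_1^2V(\zeta)$.

It follows that, for some $r>0$, we have $\mathbb E[V(\zeta_{t+1})\mid\zeta_t]\le\rho'^2V(\zeta_t)$ whenever $V(\zeta_t)\le r$. The process $\rho'^{-2t}V(\zeta_t)$, stopped when it first exceeds $r$, is a nonnegative supermartingale. It exceeds $r$ with probability at most $V(\zeta_0)/r$. ∎

## 4 Accelerated Regularized Sub-sampled Newton

Let $B\in\mathbb R^{n\times d}$ have nonzero rows $a_i^T$, and put $\Sigma=B^TB$. Suppose that $A=\Sigma+\alpha_0I$ with $\alpha_0\ge0$. For a positive regularizer $\alpha\ge\alpha_0$, define
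$$G=\Sigma+\alpha I,\qquad\kappa_\alpha=1+\frac{\alpha-\alpha_0}{\lambda_{\min}(A)},\qquad d_\alpha=\operatorname{tr}(\Sigma G^{-1}).$$
Thus $A\preceq G\preceq\kappa_\alpha A$. We say that (2) is *accelerated* if it reaches $\mathbb E[F(x^{(t)})-F^*]\le\varepsilon[F(x^{(0)})-F^*]$ within
$$O\big(\sqrt{\kappa_\alpha}\,\log(2d\kappa_\alpha/\varepsilon)\big)$$
steps, with an absolute constant. This is the rate of the exact preconditioner $G$.

**Lemma 4.** *Suppose that $\mathbb E H_0\preceq c_1G$ and $\mathbb E H_0^{-1}\preceq c_2G^{-1}$. Use the draws $H=c_2H_0$, and choose $\theta$ as in Theorem 2 with $q=\min\{1/64,\,1/(c_1c_2\kappa_\alpha)\}$. Then (2) is accelerated if $c_1c_2=1.1$ and $k=1$, or if $c_1c_2=3$ and $k=12$.*

*Proof.* Let $\chi=c_1c_2$. Then $\mathbb E H^{-1}\preceq G^{-1}\preceq A^{-1}$ and $\mathbb E\bar H^{-1}\succeq G^{-1}/\chi\succeq qA^{-1}$. So both assumptions hold. Since $\delta\le1/8$, we have $\beta\le(1+\chi/7)k^*(\chi)/k$. The values $k^*(1.1)=0.78$ and $k^*(3)=8$ give $\beta<0.96$ in both cases. ∎

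Our first application needs no information about how the estimate is built.

**Theorem 5.** *Let $H_0=\hat\Sigma+\alpha I$, where $\hat\Sigma\succeq0$ and $\mathbb E\hat\Sigma=\Sigma$. Suppose that the mean of the plain iteration $x\leftarrow x-H_0^{-1}\nabla F(x)$, with fresh draws, stays bounded from every starting point. Then (2) is accelerated with $H=3H_0$ and $k=12$.*

*Proof.* The mean error is multiplied at each step by $I-(\mathbb E H_0^{-1})A$. Boundedness therefore implies $(\mathbb E H_0^{-1})^{-1}\succeq A/2\succeq\Sigma/2$. Also $(\mathbb E H_0^{-1})^{-1}\succeq\alpha I$. Combining these with weights $2/3$ and $1/3$ gives $\mathbb E H_0^{-1}\preceq3G^{-1}$. Apply Lemma 4. ∎

### 4.1 Determinantal Sampling

Let $\tau_i=a_i^TG^{-1}a_i$ be the ridge leverage scores, which sum to $d_\alpha$. Take independent counts $N_i\sim\mathrm{Poisson}(10\tau_i)$ and put
$$H_0=\alpha I+\sum_i\frac{N_i}{10\tau_i}a_ia_i^T.$$
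Now reweight the law of $N$ in proportion to $\det H_0$. This is the determinantal design of [4], where the formula for its expected inverse was proved.

**Theorem 6.** *With these draws and $k=1$, iteration (2) is accelerated. It uses $22d_\alpha$ rows per step on average.*

*Proof.* Write $\mathbb E_0$ for expectation before reweighting. The determinant and adjugate of $H_0$ are affine in each $N_i$. Hence $\mathbb E_0\det H_0=\det G$ and $\mathbb E_0\operatorname{adj}H_0=\operatorname{adj}G$, so $\mathbb E H_0^{-1}=G^{-1}$.

The Poisson identity $\mathbb E_0[N_if(N)]=10\tau_i\,\mathbb E_0f(N+e_i)$ gives
$$\mathbb E N_i=10\tau_i\,\frac{\det\big(G+a_ia_i^T/(10\tau_i)\big)}{\det G}=11\tau_i.$$
Thus $\mathbb E H_0\preceq1.1\,G$, and Lemma 4 applies. ∎

The convergence theorem in [4] requires $d_\alpha$ times a polylogarithm of $n$, the condition number and the inverse failure probability.

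### 4.2 Independent Row Sampling

Draw $s$ independent indices $i_j$ from probabilities $p_i$. Put $u_j=a_{i_j}/\sqrt{sp_{i_j}}$ and $H_0=\alpha I+\sum_ju_ju_j^T$. Define
$$\ell_i=a_i^T\,\Sigma^{-1}\log(I+\Sigma/\alpha)\,a_i,$$
where the matrix function is extended by continuity on the kernel of $\Sigma$. These scores sum to $\mathcal I=\log\det(I+\Sigma/\alpha)$.

**Theorem 7.** *Suppose that $s\ge2$ and $sp_i\ge40\ell_i$ for all $i$. Then (2) is accelerated with $H=1.1H_0$ and $k=1$.*

*Proof.* Since $\mathbb E H_0=G$, it suffices to show that $\mathbb E H_0^{-1}\preceq1.1\,G^{-1}$. Put $R=\frac1{40}\Sigma[\log(I+\Sigma/\alpha)]^{-1}$. The hypothesis gives $u_ju_j^T\preceq R$ and $s\ge40\,\mathcal I$.

Fix $v$, and let $\psi=H_0^{-1}v=\sum_{S\subseteq[s]}\psi_S$ be the Hoeffding decomposition [8]. Here $\psi_S$ depends only on the samples in $S$ and has mean zero in each of them. For fixed $j$, the variables $u_j^T(\psi_S+\psi_{S\cup j})$ with $j\notin S$ are orthogonal. Therefore
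$$\mathbb E\,\psi^TH_0\psi=\alpha\sum_S\mathbb E\|\psi_S\|^2+\sum_j\sum_{S\not\ni j}\mathbb E\big(u_j^T\psi_S+u_j^T\psi_{S\cup j}\big)^2.$$
Apply $(x+y)^2\ge wx^2-\frac w{1-w}y^2$ with $w=w_{|S|}$, where $w_0=10/11$ and $w_l=2^{-l}$ for $l\ge1$. For $j\notin S$, the vector $u_j$ is independent of $\psi_S$. We obtain
$$\mathbb E\,\psi^TH_0\psi\ge\sum_S\mathbb E\,\psi_S^TT_{|S|}\psi_S,\qquad T_l=\alpha I+w_l\Big(1-\frac ls\Big)\Sigma-\frac{l\,w_{l-1}}{1-w_{l-1}}R,$$
with the last term absent for $l=0$.

We claim that $T_l\succeq0$ for $1\le l\le s$. Consider an eigenvalue $\alpha x$ of $\Sigma$, and divide by $\alpha$.

- For $l=1$, the negative term is $x/(4\log(1+x))\le(1+x)/4$. The positive terms sum to at least $1+x/4$.
- For $l\ge2$, the negative term is at most $l2^{-l}x/(10\log(1+x))$, which increases with $x$. If $1+x\le2^l$, it is less than $1$. Otherwise it is at most $2^{-l}x/2$, and $l\log2<\mathcal I\le s/40$ gives $1-l/s\ge1/2$.

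This proves the claim. With $V=\mathbb E H_0^{-1}$, we have $\psi_\emptyset=Vv$ and $\mathbb E\,\psi^TH_0\psi=v^TVv$. Hence $V\succeq VT_0V$, and so $V\preceq T_0^{-1}\preceq1.1\,G^{-1}$. ∎

In Theorem 7, iteration (2) is the accelerated regularized sub-sampled Newton method of [19], with $2s$ rows and step size $1/1.1$.

For row norm squares sampling with $\alpha=c\|B\|^2$, we may use $\ell_i\le\|a_i\|^2/\alpha$. Then $O(\mathrm{sr}(B)/c)$ rows suffice, where $\mathrm{sr}(B)=\|B\|_F^2/\|B\|^2$. The bound for the mean in [19] uses $O(c^{-2}\mathrm{sr}(B)\log d)$ rows.

With $p_i\propto\ell_i$, the count is $O(1+\mathcal I)$, and
$$\mathcal I\le\min\Big\{\frac{\operatorname{tr}\Sigma}{\alpha},\ d_\alpha\Big(1+\log\Big(1+\frac{\|\Sigma\|}{\alpha}\Big)\Big)\Big\}.$$
Earlier mean-square analyses use order $\operatorname{tr}\Sigma/\alpha$ samples [3] or $(1+\|\Sigma\|/\alpha)^2d_\alpha$ samples [11]. Matrix concentration uses order $d_\alpha\log d_\alpha$. For eigenvalues of order $j^{-p}$ with fixed $p>1$, we have $\mathcal I=O(d_\alpha)$, which improves on all three.

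## 5 Hard Instances

Three examples show that the threshold, the pairing and the factor $\sqrt d$ are all necessary.

### 5.1 Too Few Pairs

**Theorem 8.** *Let $k<k^*(\chi)$. There is $\theta_0<1$, depending only on $k$ and $\chi$, with the following property. For every $q\le\min\{1/\chi,(1-\theta_0)^2/4\}$, there is a two-dimensional instance satisfying Assumptions 1 and 2 on which iteration (2) behaves as follows.*

1. *If $\theta\in[\theta_0,1]$, then $\mathbb E F(x^{(t)})$ is unbounded.*
2. *If $\theta\in[0,\theta_0]$, then $F(x^{(t)})-F^*\ge\frac12\big(1-\frac{2q}{1-\theta_0}\big)^{2t}[F(x^{(0)})-F^*]$ for all $t$.*

The proof is in Appendix C. Thus the best worst-case rate of (2) changes from $1-\sqrt{1-\pi}$ to $1-O(1-\pi)$ as $k$ falls below $k^*(\chi)$.

### 5.2 No Pairing

**Theorem 9.** *Fix $\epsilon>0$ and $k\ge1$. Let $F(x)=\frac12\|x\|^2$ and $H=(1+\epsilon)(I+\epsilon gg^T)^{-1}$, with $g$ a standard Gaussian vector. Then $\mathbb E H^{-1}=A^{-1}$, and both assumptions hold with $\chi=1/q=1+\epsilon$. Run (2) with the unpaired average $W=\frac1k\sum_{j=1}^kH_j^{-1}$. If $d$ is large enough, then for every $\theta\ge0$ and $x^{(0)}\ne0$, the norm $\|y^{(t)}\|$ grows exponentially almost surely.*

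*Proof.* The assumptions follow from $\mathbb Egg^T=I$ and $H\preceq(1+\epsilon)I$. Writing $y=y^{(t+1)}$, we have
$$y^{(t+2)}=\frac{(1+\theta)\epsilon}{1+\epsilon}\Big(y-\frac1k\sum_jg_jg_j^Ty\Big)-\theta x^{(t)}.$$
Project onto a $(d-2)$-dimensional subspace orthogonal to $y$ and $x^{(t)}$. This gives
$$\|y^{(t+2)}\|\ge\frac{\epsilon}{k(1+\epsilon)}R_kR_{d-2}\,\|y^{(t+1)}\|.$$
Conditionally on the past, $R_k$ and $R_{d-2}$ are independent and are distributed as norms of standard Gaussian vectors of those dimensions. These lower bounds on the growth factors are therefore i.i.d. Their logarithms are integrable and have positive mean for large $d$. Apply the strong law of large numbers. ∎

In this example $\mathbb Ex^{(t)}=x^*$ for all $t\ge1$, so there is no conflict with [19]. For $\epsilon=0.1$, Theorem 2 shows that one pair gives $\rho^2=8/9$ in every dimension.

### 5.3 The Prefactor

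**Theorem 10.** *Fix $0<\epsilon<1/2$. For arbitrarily large $d$, there are instances satisfying both assumptions with $\chi=1/q=(1+4\epsilon)(1+6\epsilon)$ on which (2), with $k=1$, gives*
$$\mathbb E[F(x^{(1)})-F^*]\ge c_\epsilon\sqrt d\,[F(x^{(0)})-F^*],$$
*where $c_\epsilon>0$ depends only on $\epsilon$.*

*Proof.* Index the coordinates by $0$, by $a\in[K]$ and by $(a,b)\in[K]^2$, so that $d=1+K+K^2$. Define
$$\begin{aligned}x^TX_ax&=\|x\|^2+(x_0-x_a)^2-(1-1/K)\textstyle\sum_bx_{ab}^2,\\ x^TY_bx&=\|x\|^2+\textstyle\sum_a\big[(x_a-x_{ab}/\sqrt K)^2-x_{ab}^2\big].\end{aligned}$$
Both matrices are at most $3I$. The matrix $X_a$ dominates the diagonal matrix with entries $1/K$ at the positions $(a,\cdot)$ and $1$ elsewhere. The matrix $Y_b$ dominates one third of the corresponding diagonal matrix for the positions $(\cdot,b)$. For uniform $a$ and $b$, it follows that $\mathbb EX_a^{-1}\preceq2I$ and $\mathbb EY_b^{-1}\preceq6I$.

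Let $H$ be $X_a$, $Y_b$ or $I$, with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$. Then $\mathbb EH\preceq(1+4\epsilon)I$ and $\mathbb EH^{-1}\preceq(1+6\epsilon)I$. Take $A=I/(1+6\epsilon)$, $x^*=0$ and $x^{(0)}=e_0$.

With probability $2\epsilon^2$, a pair has the form $(X_a+Y_b)/2$. The span of $e_0,e_a,e_{ab}$ is then invariant, and on it
$$X_a+Y_b=\begin{pmatrix}3&-1&0\\-1&4&-K^{-1/2}\\0&-K^{-1/2}&2/K\end{pmatrix}.$$
Solving gives $(\bar H^{-1}e_0)_{ab}=2\sqrt K/19$. Hence $\mathbb E\|x^{(1)}\|^2\ge8\epsilon^2K/(19(1+6\epsilon))^2$, and $K\ge\sqrt{d/3}$. ∎

In particular, $\mathbb E[\bar H^{-1}A\bar H^{-1}]$ can be unbounded in $d$ while the rate in Theorem 2 stays fixed.

## 6 Conclusion

Expected inverses determine whether approximate Newton can be accelerated in mean square over the class considered here, provided that Hessian estimates are paired before inversion. The required number of pairs is $k^*(\chi)$, apart from the case of equality, which we leave open. A first-moment bound for a Hessian sketch therefore yields a convergence theorem directly. The lower bound concerns iteration (2) with exact solves and unit step, and the extension beyond quadratics is local.

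## Appendix A. A Scalar Recurrence

**Lemma 11.** *Let $c\ge2$ and $r,r'\in[0,1)$, with $rc^2\le4$ and $r'c^2\le4$. Define*
$$f_{-1}=0,\qquad f_0=1,\qquad\gamma_l=cf_l-f_{l-1},\qquad f_{l+1}=r\gamma_l,$$
*and define $f'_l,\gamma'_l$ in the same way from $r'$. Put $m=1-r$ and $m'=1-r'$. Then $\Gamma=\sum_{l\ge0}\gamma_l\gamma'_l$ converges absolutely, is nonzero, and satisfies*
$$\frac1{mm'\Gamma}=\frac1m+\frac1{m'}-1-\frac{c^2}{m+m'+(c^2-1)mm'}.\tag{3}$$

*Proof.* The characteristic roots have moduli $\sqrt r$ and $\sqrt{r'}$, so all the series converge absolutely. Let $S=\sum f_lf'_l$, $U=\sum f_{l+1}f'_l$ and $U'=\sum f_lf'_{l+1}$. The recurrences give
$$U=r(cS-U'),\quad U'=r'(cS-U),\quad\Gamma=(c^2+1)S-c(U+U'),\quad S=1+rr'\Gamma.$$
The first three equations yield $\Gamma=S\big(1+c^2mm'/(1-rr')\big)$. The last then shows that $\Gamma\ne0$ and $1/\Gamma=S/\Gamma-rr'$. Substitute $1-rr'=m+m'-mm'$. ∎

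## Appendix B. Proof of Theorem 2

We use a mean-square small-gain argument in the sense of [10]. The use of symmetry and positivity of a Kronecker covariance map also appears in [12]. The main point is to compare the gain of the momentum recurrence with Lemma 1 in the semidefinite order, without assuming that any matrices commute.

**Step 1: Normalization.** Choose $C$ such that $CC^T=\mathbb E\bar H^{-1}$ and $\Lambda=C^TAC$ is diagonal, with entries $\lambda_i$. Put
$$P=C^{-1}(\mathbb EH^{-1})C^{-T},\qquad\Delta_t=C^{-1}W^{(t+1)}C^{-T}-I.$$
The assumptions become
$$q\le\lambda_i\le1,\qquad I\preceq P\preceq\chi I,\qquad\Lambda\preceq P^{-1}.$$
The matrices $\Delta_t$ are i.i.d., symmetric and centered. Define $\mathcal K(Y)=\mathbb E[\Delta_tY\Delta_t]$, and identify this map with the matrix $\mathbb E[\Delta_t\otimes\Delta_t]$. Lemma 1 and independence of the pairs give
$$\mathcal K\preceq\frac1k(P\otimes P-I).\tag{4}$$

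Let $b=1-\delta$ and $c=(1+\theta)/(b\rho)$, so that $c^2=4/(b(1-q))$. Set
$$\xi_t=\rho^{-t}C^{-1}(x^{(t)}-x^*),\qquad u_t=b(c\xi_t-\xi_{t-1}).$$
Iteration (2) becomes
$$\xi_{t+1}=(I-\Lambda)u_t+n_t,\qquad n_t=-\Delta_t\Lambda u_t.\tag{5}$$

**Step 2: The gain of the recurrence.** Put
$$r_i=b(1-\lambda_i),\qquad m_i=1-r_i=\delta+b\lambda_i,\qquad m_0=\delta+bq.$$
Then $m_0\le m_i\le1$ and $c^2=4/(1-m_0)$, so Lemma 11 applies to every pair $r_i,r_j$. Let $\gamma_{l,i}$ be the sequence associated with $r_i$, and define the Gram matrix
$$g_{ij}=b^2\lambda_i\lambda_j\Gamma_{ij},\qquad\Gamma_{ij}=\sum_{l\ge0}\gamma_{l,i}\gamma_{l,j}.$$
With $h=2/(m_i^{-1}+m_j^{-1})\in[m_0,1]$, we claim that
$$0<g_{ij}\le\bar g_{ij}:=\frac{2+3h}{4-3h}.\tag{6}$$

Since $m_im_j\ge h^2$, equation (3) gives
$$\frac1{m_im_j\Gamma_{ij}}\ge\frac{(2-h)^2-c^2(1-h)^2}{h(2-h+c^2h)}\ge\frac{N}{h(2+3h)},$$
where
$$N=(h-m_0)(4-3h)+m_0h(1-h)>0.$$
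The second inequality follows on multiplying the numerator and denominator by $1-m_0$. Next,
$$\frac{b^2\lambda_i\lambda_j}{m_im_j}=\Big(1-\frac\delta{m_i}\Big)\Big(1-\frac\delta{m_j}\Big)\le\Big(1-\frac\delta h\Big)^2.$$
It therefore suffices to prove $(4-3h)(h-\delta)^2\le hN$. This is equivalent to
$$(4-3h)\big[\delta^2-h(\delta-bq)\big]\le m_0h^2(1-h).$$
Note that $bq\le\delta/2$, so the bracket decreases with $h$. If $h\ge2\delta$, the bracket is nonpositive. If $h<2\delta\le1/4$, the bracket is at most its value $(bq)^2$ at $h=m_0$. In that case the left side is at most $4q^2=\delta^3/2$, and the right side is at least $3\delta^3/4$. This proves (6).

**Step 3: Comparing the noise with the gain.** Let
$$\phi(\sigma)=\frac{2\sigma-3}{\sigma+3}=2-\frac9{\sigma+3}.$$
On $[2,\infty)$, this function is positive, concave and operator monotone. With $D=\delta I+b\Lambda$, define
$$\Phi=\phi(D^{-1}\otimes I+I\otimes D^{-1}).$$
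The map $\Phi$ multiplies the entry $(i,j)$ of a matrix by $1/\bar g_{ij}$, and $\frac15I\preceq\Phi\preceq2I$.

From $\Lambda\preceq P^{-1}$ we get $D^{-1}\succeq\tilde P:=(\delta I+bP^{-1})^{-1}$. Hence
$$\Phi\succeq\phi(\tilde P\otimes I+I\otimes\tilde P).$$
The right side is diagonal in the eigenbasis of $P\otimes P$ formed from eigenvectors of $P$. If $p_i\in[1,\chi]$ is an eigenvalue of $P$, the corresponding eigenvalue of $\tilde P$ satisfies
$$\tilde p_i-1=\frac{b(p_i-1)}{b+\delta p_i}\ge w(p_i-1),\qquad w=\frac b{b+\delta\chi}.$$
Put $\bar p=(p_i+p_j)/2$. Concavity and $\phi(2)>0$ give $\phi(\tilde p_i+\tilde p_j)\ge w\,\phi(2\bar p)$.

The function $k^*$ increases on $[1,\infty)$, because both $(p-1)/(4p-3)$ and $(p+1)(2p+3)$ do. Therefore
$$p_ip_j-1\le\bar p^2-1=k^*(\bar p)\,\phi(2\bar p)\le\frac{k^*(\chi)}w\,\phi(\tilde p_i+\tilde p_j).$$
Together with (4), this gives
$$\mathcal K\preceq\beta\,\Phi.\tag{7}$$

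We also need a lower bound on $\mathcal K$. On symmetric matrices, consider
$$\bar{\mathcal L}(Y)=\Phi^{-1}\mathcal K(Y)=\bar g\circ\mathcal K(Y).$$
This map is self-adjoint for the norm $\|Y\|_\Phi^2=\sum_{i,j}Y_{ij}^2/\bar g_{ij}$. By (7), all its eigenvalues are at most $\beta$.

We can write $\bar g_{ij}=\frac12+\frac9{2(\nu_i+\nu_j)}$ with $\nu_i=2/m_i-3/2>0$. Such Cauchy matrices are positive semidefinite, so $\bar{\mathcal L}$ preserves the positive semidefinite cone by the Schur product theorem. A linear map preserving a closed, pointed convex cone with nonempty interior in finite dimensions has its spectral radius as an eigenvalue [2]. Thus $\|\bar{\mathcal L}\|_\Phi\le\beta$. This has two consequences.

- For symmetric $Y$, we have $\|\mathcal K(Y)\|_F\le2\|Y\|_F$.
- By (6), the map $\mathcal L(Y)=g\circ\mathcal K(Y)$ satisfies $\|\mathcal L\|_\Phi\le\beta$. It preserves the semidefinite order because $g$ is a Gram matrix.

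**Step 4: Summing the covariances.** Let $\bar u_t$ be the solution of (5) with all $n_t=0$. Then
$$u_t=\bar u_t+b\sum_{j<t}\operatorname{diag}(\gamma_{t-1-j})\,n_j.$$
The $n_j$ are martingale differences. Their covariances are $\mathcal K(Y_j)$, where $Y_j=\mathbb E[\Lambda u_ju_j^T\Lambda]$. Put
$$Z_T=\sum_{t\le T}Y_t,\qquad\bar Z=\sum_{t\ge0}\Lambda\bar u_t\bar u_t^T\Lambda.$$
Summing the covariances and adding positive semidefinite terms gives $Z_T\preceq\bar Z+\mathcal L(Z_T)$. Iterating this inequality gives $Z_T\preceq\sum_{j\ge0}\mathcal L^j(\bar Z)$. Hence
$$\|Y_T\|_F\le\|Z_T\|_F\le\frac{\sqrt{10}}{1-\beta}\operatorname{tr}\bar Z.\tag{8}$$
This bound holds for any initial state.

For our initial state, $\xi_{-1}=\rho\xi_0$, and
$$\bar u_{t,i}=b\big[\rho\gamma_{t+1,i}+(1-r_ic\rho)\gamma_{t,i}\big]\xi_{0,i}.$$
Here $\rho\le1$ and $r_ic\rho=(1-\lambda_i)(1+\theta)\in[0,2]$. Since $g_{ii}\le5$, it follows that
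$$\operatorname{tr}\bar Z\le4\sum_ig_{ii}\xi_{0,i}^2\le20\|\xi_0\|^2\le\frac{20}q\,\xi_0^T\Lambda\xi_0.$$
Finally, (5) and (8) give
$$\mathbb E\,\xi_{t+1}^T\Lambda\xi_{t+1}\le\frac{\operatorname{tr}Y_t}q+\operatorname{tr}\mathcal K(Y_t)\le\sqrt d\,\Big(\frac1q+2\Big)\|Y_t\|_F\le\frac{66\sqrt d}{(1-\beta)q^2}\,\xi_0^T\Lambda\xi_0.$$
Since $F(x^{(t)})-F^*=\frac12\rho^{2t}\xi_t^T\Lambda\xi_t$, the theorem follows. ∎

## Appendix C. Proof of Theorem 8

Take $F(x)=\frac12\|x\|^2$ on $\mathbb R^2$, with $x^{(0)}=(1,1)$ and $H=\operatorname{diag}(\eta,1/q)$. For a small $\epsilon>0$, let
$$\eta^{-1}=\begin{cases}\chi-\epsilon(\chi-1)&\text{with probability }1/\chi,\\ \epsilon&\text{otherwise.}\end{cases}$$
Then $\mathbb E\eta^{-1}=1$. The variable $w=2/(\eta+\eta')$ equals $\chi-\epsilon(\chi-1)$ with probability $\chi^{-2}$, and otherwise lies in $[\epsilon,2\epsilon]$. Hence $\lambda:=\mathbb Ew\ge1/\chi$, and both assumptions hold. As $\epsilon\to0$, we have $\lambda\to1/\chi$ and $\operatorname{Var}w\to1-\chi^{-2}$.

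**Large momentum.** Consider the first coordinate. A one-dimensional stability criterion for this kind of recurrence is given in [17]; we need only the following direct estimate.

Let $\gamma_l(\theta)$ be the response of $y$ to a unit impulse in the recurrence
$$x_{t+1}=(1-\lambda)\big((1+\theta)x_t-\theta x_{t-1}\big).$$
Put $\kappa_l(\theta)=\gamma_l(\theta)^2\operatorname{Var}(w)/k$. At $\theta=1$, Lemma 11 with $c=2$ and $m=m'=\lambda$ gives
$$\sum_l\kappa_l(1)=\frac{\operatorname{Var}w}{k\lambda^2}\cdot\frac{2+3\lambda}{4-3\lambda}\ \longrightarrow\ \frac{k^*(\chi)}k>1\qquad(\epsilon\to0).$$
Each $\kappa_l$ is continuous in $\theta$. We can therefore fix $\epsilon$, an integer $L$ and $\theta_0<1$, all independent of $q$, such that $\sum_{l<L}\kappa_l(\theta)>1$ on $[\theta_0,1]$.

Let $s_t=\mathbb E(y^{(t+1)}_1)^2$. Orthogonality of the noise terms gives $s_0=1$ and
$$s_t\ge\sum_{l<\min(L,t)}\kappa_l\,s_{t-1-l}.$$
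If $s_t$ were bounded, then $S(\zeta)=\sum_ts_t\zeta^t$ would be finite and positive for $0<\zeta<1$. It would also satisfy $S(\zeta)\ge S(\zeta)\sum_{l<L}\kappa_l\zeta^{l+1}$, which is impossible for $\zeta$ near $1$. So $s_t$ is unbounded, and hence so is $\mathbb EF(x^{(t)})$.

**Small momentum.** The second coordinate is deterministic:
$$x_{t+1}=(1-q)\big((1+\theta)x_t-\theta x_{t-1}\big),\qquad x_{-1}=x_0=1.$$
Let $\omega=2q/(1-\theta_0)$, which is at most $(1-\theta_0)/2$. If $\theta\le\theta_0$ and $x_t\ge(1-\omega)x_{t-1}>0$, then
$$\frac{x_{t+1}}{x_t}\ge1-q-\frac{\theta_0\omega}{1-\omega}\ge1-\omega.$$
By induction, $x_t\ge(1-\omega)^t$. Since $F(x^{(0)})=1$, the second assertion follows. ∎
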